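# Convex Relaxation Attains the Minimax Rate for Noisy Blind Deconvolution at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nuclear-norm regularized least squares for blind deconvolution under the random Fourier design, with two unknown vectors in $\mathbb C^K$, $m$ samples, incoherence $\mu$ and noise level $\sigma$. Chen, Fan, Wang and Yan proved an error bound of order $\sigma\sqrt{K\log m}$, provided that $m\gtrsim\mu^2K\log^9m$ and the noise is small enough. We show two things. (1) The error is $O(\sigma\sqrt K)$ at every noise level once $m\gtrsim\mu^2K\log m$, and $m\gtrsim K\log m$ suffices for a generic filter. (2) As the dimension, the oversampling and the signal-to-noise ratio grow, a rescaling of the solution has error $(1+o(1))\sigma\sqrt{2K}$, and no estimator has a smaller constant. Both upper bounds also hold for global minimizers of the ridge-regularized nonconvex problem.

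## 1 Introduction and motivation

Two nonzero vectors $h^\star,x^\star\in\mathbb C^K$ are observed only through
$$y_j=b_j^{\mathsf H}h^\star x^{\star\mathsf H}a_j+\xi_j,\qquad 1\le j\le m,\tag{1.1}$$
where $a_j,b_j$ are known and $\xi_j$ is noise. This is the frequency-domain form of a circular convolution between a short filter and a coded message [1]. The data depend on the two vectors only through $Z^\star=h^\star x^{\star\mathsf H}$, so we estimate this matrix. Write $\mathcal A(Z)=(b_j^{\mathsf H}Za_j)_{j\le m}$ and $s=\|Z^\star\|_{\rm F}$.

### 1.1 Convex and nonconvex estimators

**Convex relaxation.** The lifted estimator solves
$$\operatorname*{minimize}_{Z\in\mathbb C^{K\times K}}\quad g(Z)=\|\mathcal A(Z)-y\|^2+2\lambda\|Z\|_*.\tag{1.2}$$

**Nonconvex optimization.** Its factored counterpart solves
$$\operatorname*{minimize}_{h,x\in\mathbb C^K}\quad f(h,x)=\|\mathcal A(hx^{\mathsf H})-y\|^2+\lambda\|h\|^2+\lambda\|x\|^2.\tag{1.3}$$

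Call $\widehat Z$ *admissible* if $g(\widehat Z)\le g(Z)$ for every $Z$ of rank at most one. Every solution of (1.2) is admissible. So is $hx^{\mathsf H}$ for every global minimizer of (1.3), because $f(h,x)\ge g(hx^{\mathsf H})$ with equality when $\|h\|=\|x\|$.

### 1.2 Gaps in prior theory

Two results are closest to ours.

- Chen, Fan, Wang and Yan [5, Theorem 1] give the best guarantee we know for (1.2) under random noise. It needs nine logarithmic factors in the sample size, loses $\sqrt{\log m}$ in the error, and restricts the noise level.
- Pinilla and Egiazarian [14] reach the rate $\sigma\sqrt K$ with a different, nonconvex program. It uses a spectral anchor and a user-supplied bound on $\mu$. Their upper and lower bounds are about $22\sigma\sqrt K$ and $0.4\sigma\sqrt{2K}$.

**Table 1.** Guarantees under the Fourier design. A generic filter is a Gaussian $h^\star$, for which $\mu^2$ is of order $\log K$.

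| | Estimator | Samples, any filter | Samples, generic filter | Signal strength | Frobenius error |
|---|---|---|---|---|---|
| [5] | (1.2) | $\mu^2K\log^9m$ | $K\log^{10}m$ | $s\gtrsim\sigma\sqrt{K\log^5m}$ | $O(\sigma\sqrt{K\log m})$ |
| [14] | constrained, nonconvex | $\mu^2K\log K$ | $K\log^2K$ | $s\gtrsim\sigma\sqrt K$ | $O(\sigma\sqrt K)$ |
| **Theorem 1** | (1.2), (1.3) | $\mu^2K\log m$ | $K\log m$ | any | $O(\sigma\sqrt K)$ |
| **Theorem 2** | the same, rescaled | $\gg\mu^2K\log m$ | $\gg K\log m$ | $s\gg\sigma\sqrt K$ | $(1+o(1))\sigma\sqrt{2K}$ |

These results leave two questions open.

1. (Rate) *Does the unmodified convex program attain the error $\sigma\sqrt K$ at all noise levels, with a single logarithm in the sample size?*
2. (Constant) *What is the best possible constant, and can convex relaxation attain it?*

We answer the first affirmatively and settle the second at high signal-to-noise ratio.

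### 1.3 Paper organization and notation

Section 2 states the results, Section 3 discusses related work, and Section 4 lists what remains open. The proofs are in the appendices.

The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix or linear map. We write $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf H}Y)$ and $D_z=\operatorname{diag}(z)$. The adjoint of $\mathcal A$ is $\mathcal A^*(z)=\sum_jz_jb_ja_j^{\mathsf H}$. The letters $C,c$ denote absolute positive constants that may differ between occurrences. "With high probability" (w.h.p.) means with probability $1-O(m^{-10})$.

## 2 Main results

### 2.1 Guarantees under the random Fourier design

**Model and assumptions.** We use the model of [5].

**Assumption 1.**

- The $a_j$ are independent $\mathcal{CN}(0,I_K)$ vectors.
- The $b_j^{\mathsf H}$ are the rows of $B=(m^{-1/2}e^{-2\pi\mathrm ijk/m})_{1\le j\le m,\,0\le k<K}$.
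- The $\xi_j$ are centered, mutually independent and independent of the design. For some $\sigma>0$ they satisfy $\|\xi_j\|_{\psi_2}:=\sup_{k\ge1}k^{-1/2}(\mathbb E|\xi_j|^k)^{1/k}\le\sigma$.
- $K\ge\log m$.

The last item costs nothing relative to [5], whose failure probability contains the term $me^{-K}$.

**Definition 1 (Incoherence).** With $u=h^\star/\|h^\star\|$, set
$$\mu^2=m\max_j|b_j^{\mathsf H}u|^2,\qquad \nu=m\max_i\sum_j|b_i^{\mathsf H}b_j|\,|b_j^{\mathsf H}u|^2,\qquad \delta=\frac{K(\mu^2+\nu+\log m)}m.$$

Here $\mu$ is the usual incoherence parameter. The parameter $\nu$ weights the spectrum of the filter by the modulus of the Dirichlet kernel.

**Proposition 1.** *Every filter satisfies $\nu\le\mu^2(2+\log m)$. If $K\ge\log m$ and $h^\star$ is a standard real or complex Gaussian vector, then $\mu^2+\nu\le C\log m$ w.h.p.*

**Main theory.** Our first result gives the rate.

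**Theorem 1 (Optimal rate).** *There is an absolute constant $C_0$ with the following property. Suppose that Assumption 1 holds and*
$$m\ge C_0K(\mu^2+\nu+\log m).\tag{2.1}$$
*Then w.h.p., for every $\lambda\ge C_0\sigma\sqrt K$ and every admissible $\widehat Z$,*
$$\|\widehat Z-Z^\star\|_{\rm F}\le\|\widehat Z-Z^\star\|_*\le C\lambda.$$
*In particular, the choice $\lambda=C_0\sigma\sqrt K$ gives error $O(\sigma\sqrt K)$.*

**Remark 1.** By the triangle inequality, the Frobenius bound also holds for the best rank-one approximation of $\widehat Z$, with $C$ doubled.

To identify the constant, let $T=\{hx^{\star\mathsf H}+h^\star x^{\mathsf H}:h,x\in\mathbb C^K\}$ be the tangent space at the truth, and define
$$Z_{\rm or}=\operatorname*{arg\,min}_{Z\in T}\|\mathcal A(Z)-y\|,\qquad \widehat Z_{\rm d}=\Big(1+\frac{\lambda}{\|\widehat Z\|_{\rm F}}\Big)\widehat Z.$$
The oracle estimator $Z_{\rm or}$ requires knowledge of $T$. The debiased estimator $\widehat Z_{\rm d}$ is computed from the data.

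**Theorem 2 (Optimal constant).** *In the setting of Theorem 1, w.h.p., for every $\lambda\in[C_0\sigma\sqrt K,\,s/4]$, every admissible $\widehat Z$ is nonzero and satisfies*
$$\|\widehat Z_{\rm d}-Z_{\rm or}\|_{\rm F}\le C\lambda\sqrt\delta+C\sigma\sqrt K\left[\Big(\frac{\sigma\sqrt K}\lambda\Big)^{1/2}+\Big(\frac\lambda s\Big)^{1/4}\right].\tag{2.2}$$
*If $\xi\sim\mathcal{CN}(0,\sigma^2I_m)$, then in addition, w.h.p.,*
$$\Big|\|Z_{\rm or}-Z^\star\|_{\rm F}-\sigma\sqrt{2K}\Big|\le C\sigma\big(\sqrt{\delta K}+\sqrt{\log m}\big).\tag{2.3}$$

Suppose that the noise is Gaussian, $\delta\to0$, $K/\log m\to\infty$ and $s/(\sigma\sqrt K)\to\infty$. Then any $\lambda$ with $\sigma\sqrt K\ll\lambda\ll\min\{s,\sigma\sqrt{K/\delta}\}$ gives, w.h.p.,
$$\|\widehat Z_{\rm d}-Z^\star\|_{\rm F}=(1+o(1))\,\sigma\sqrt{2K}.\tag{2.4}$$

### 2.2 Insights

*Minimax optimality.* The rate and the constant cannot be improved, even if the direction of the truth is known to any fixed precision.

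**Theorem 3 (Lower bound).** *Suppose that Assumption 1 and (2.1) hold and that $\xi\sim\mathcal{CN}(0,\sigma^2I_m)$. Fix $s_0,\epsilon_0>0$. Let $\mathcal U$ be the set of rank-one matrices $Z$ with $\|Z\|_{\rm F}\ge s_0$ and $\big\|Z/\|Z\|_{\rm F}-Z^\star/s\big\|_{\rm F}\le\epsilon_0$. Then for every estimator $\widetilde Z$ and every $t>0$,*
$$\inf_{Z\in\mathcal U}\mathbb P_Z\big\{\|\widetilde Z-Z\|_{\rm F}\le(1-C\sqrt\delta)\sigma t\big\}\le\mathbb P\{\|z\|\le t\}+O(m^{-10}),$$
*where $z\sim\mathcal{CN}(0,I_{2K-1})$ and $\mathbb P_Z$ is the law of the design and the data when the truth is $Z$.*

The norm $\|z\|$ concentrates within $O(1)$ of $\sqrt{2K}$, so this matches Theorem 1 in order and (2.4) in constant. For small $\epsilon_0$, all members of $\mathcal U$ have nearly the same $\mu$ and $\nu$ as the truth.

*Sample complexity.* By Proposition 1, condition (2.1) holds for every filter once $m\gtrsim\mu^2K\log m$. Since $\mu^2\le K$, this is equivalent up to constants to $m\gtrsim\mu^2K\log K$. For a generic filter, $m\gtrsim K\log K$ suffices, which is one logarithm less than in [14].

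*Signal-to-noise ratio.* Theorem 1 places no condition on $s$. It therefore covers the range $\sigma\sqrt K\ll s\ll\sigma\sqrt{K\log^5m}$, in which the relative error vanishes but [5] does not apply.

## 3 Prior art

Ahmed, Recht and Romberg [1] introduced the lifted formulation and proved exact recovery from order $\mu^2K\log^3m$ samples. Jung, Krahmer and Stöger [8] treated the extension to demixing. Nonconvex gradient methods were analyzed by Li, Ling, Strohmer and Wei [11] and by Ma, Wang, Chi and Chen [12]. The proof in [5] follows a nonconvex gradient trajectory and shows that it nearly solves (1.2).

For adversarial noise, Krahmer and Stöger [10] showed that, for certain isometries $B$, the map $\mathcal A$ is badly conditioned on the descent cone of the nuclear norm. They and Kostin, Krahmer and Stöger [9] compensate by using the curvature of the nuclear-norm ball. In [9] this gives an error proportional to the square root of the noise norm. We borrow this idea, and Lemma 5 below is a variant of [9, Lemmas 3.2 and 3.4]. Related quadratic growth inequalities appear in [13].

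Our proof applies the curvature inequality with the exact least-squares dual certificate of the *noisy* problem, which makes the error linear in $\sigma$. We then validate that certificate under (2.1). As far as we know, these two steps are new.

Several other ingredients come from earlier work:

- Least-squares certificates go back to Fuchs [6] and Candès and Recht [3]. Noisy versions on the tangent space appear in Zhang and Zhang [17].
- Leave-one-out arguments for this model are due to [12]. We apply them to a linear system.
- Lemma 6 is a large sieve inequality, proved by Gallagher's method [7].
- Debiasing by undoing the shrinkage follows the work of Chen, Fan, Ma and Yan [4] on matrix completion.
- The lower bound in [14] reveals one factor to the estimator and applies Anderson's inequality [2]. We use that inequality with both factors unknown, which yields the sharp constant.

## 4 Discussion

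We have shown that (1.2) attains the minimax rate at every noise level, and that a rescaling attains the optimal constant at high signal-to-noise ratio.

Several questions remain. We do not know whether $\nu$ can be dropped from (2.1). For worst-case filters, our sample size has the same order as that of [14], whose method also allows general $B$. Our statement about (1.3) concerns global minimizers, so it does not improve the guarantee for gradient descent in [5]. Finally, we have not shown that the solution of (1.2) has rank at most one.

## References

1. A. Ahmed, B. Recht, J. Romberg. Blind deconvolution using convex programming. *IEEE Trans. Inf. Theory* 60, 2014.
2. T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS* 6, 1955.
3. E. Candès, B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.* 9, 2009.
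4. Y. Chen, J. Fan, C. Ma, Y. Yan. Inference and uncertainty quantification for noisy matrix completion. *PNAS* 116, 2019.
5. Y. Chen, J. Fan, B. Wang, Y. Yan. Convex and nonconvex optimization are both minimax-optimal for noisy blind deconvolution under random designs. arXiv:2008.01724.
6. J.-J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Trans. Inf. Theory* 50, 2004.
7. P. X. Gallagher. The large sieve. *Mathematika* 14, 1967.
8. P. Jung, F. Krahmer, D. Stöger. Blind demixing and deconvolution at near-optimal rate. *IEEE Trans. Inf. Theory* 64, 2018.
9. J. Kostin, F. Krahmer, D. Stöger. How robust is randomized blind deconvolution via nuclear norm minimization against adversarial noise? arXiv:2303.10030.
10. F. Krahmer, D. Stöger. On the convex geometry of blind deconvolution and matrix completion. *Comm. Pure Appl. Math.* 74, 2021.
11. X. Li, S. Ling, T. Strohmer, K. Wei. Rapid, robust, and reliable blind deconvolution via nonconvex optimization. *Appl. Comput. Harmon. Anal.* 47, 2019.
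12. C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.* 20, 2020.
13. T. T. A. Nghia. Geometric characterizations of Lipschitz stability for convex optimization problems. arXiv:2402.05215.
14. S. Pinilla, K. Egiazarian. Blind deconvolution via invex optimization. arXiv:2612.49735.
15. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
16. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
17. C.-H. Zhang, T. Zhang. A general framework of dual certificate analysis for structured sparse recovery problems. arXiv:1201.3302.

## Appendix structure

Appendix A derives Theorems 1 and 2 from four lemmas. The deterministic lemma is proved in Appendix B and the three probabilistic ones in Appendix C. Appendix D proves Theorem 3. Appendix E contains the standard facts (F1)–(F4), the large sieve inequality, and the proof of Proposition 1.

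The constants $C$ below do not depend on $C_0$. By taking $C_0$ large, we may assume that $\delta$ and $\sigma\sqrt K/\lambda$ are below any given absolute constant and that $m$ is large.

## A Analysis: reduction to a linear problem

### A.1 Preliminaries

Write $Z^\star=suv^{\mathsf H}$ with unit vectors $u,v$, and put $\kappa=K/m$. Then $B^{\mathsf H}B=I$ and $\|b_j\|^2=\kappa$. The vector $\beta=Bu$ satisfies $\|\beta\|=1$ and $\|\beta\|_\infty=\mu/\sqrt m$, so $\mu\ge1$. Let $\mathcal P_T$ and $\mathcal P_{T^\perp}$ be the orthogonal projections onto $T$ and $T^\perp$.

Let the columns of $V\in\mathbb C^{K\times(K-1)}$ be an orthonormal basis of $v^\perp$. Set $\gamma_j=v^{\mathsf H}a_j$, and let $G$ have rows $G_j=(V^{\mathsf H}a_j)^\top$. The entries of $\omega=(\gamma,G)$ are independent $\mathcal{CN}(0,1)$ variables.

For $\theta=(p,q)\in\mathbb C^K\times\mathbb C^{K-1}$, put $\iota(\theta)=pv^{\mathsf H}+uq^\top V^{\mathsf H}$. The map $\iota$ is a linear isometry onto $T$, and
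$$\mathcal A(\iota(\theta))=\Phi\theta,\qquad\text{where}\quad\Phi=[D_\gamma B,\ D_\beta G].$$
Let $\Sigma=\Phi^{\mathsf H}\Phi$, which is invertible w.h.p. by Lemma 2. Define
$$\theta_u=(u,0),\qquad\theta_0=(p_0,q_0)=\Sigma^{-1}\theta_u,\qquad\theta_\xi=(p_\xi,q_\xi)=\Sigma^{-1}\Phi^{\mathsf H}\xi.$$
Thus $\iota(\theta_u)=uv^{\mathsf H}$ and $Z_{\rm or}=Z^\star+\iota(\theta_\xi)$.

Sample indices are read modulo $m$. An *arc* is a set of $\ell=\lceil\log m\rceil\le K$ consecutive indices. A subscript $J$ selects the rows in $J$. Define
$$\|z\|_{\rm loc}=\max_{J\text{ an arc}}\frac{\|z_J\|}{\sqrt\ell},\qquad[\theta]=\sqrt K\|Bp\|_\infty+\|Gq\|_{\rm loc}.$$
The seminorm $[\theta]$ is small when $\theta$ is spread evenly over the measurements. Note that $[\theta_u]\le\sqrt\delta$.

### A.2 Key lemmas

**Condition 1.** There are $\rho\in(0,\lambda/2]$, $R\in T$ and $w\in\mathbb C^m$ such that the following hold with $\epsilon=\rho/\lambda$ and $Z_{\rm lin}=(s-\lambda)uv^{\mathsf H}+R$.

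- (a) $\|\mathcal P_T\mathcal A^*\mathcal A\mathcal P_T-\mathcal P_T\|\le\epsilon$.
- (b) $\|w\|\le2$, $\ \mathcal P_T\mathcal A^*(w)=uv^{\mathsf H}$ and $\|\mathcal P_{T^\perp}\mathcal A^*(w)\|\le1$.
- (c) $\mathcal A^*(y-\mathcal A(Z_{\rm lin}))=\lambda(uv^{\mathsf H}+W)$ for some $W\in T^\perp$ with $\|W\|\le\epsilon$.
- (d) $\|R\|_{\rm F}\le\rho$, $\ \|\mathcal P_{T^\perp}\mathcal A^*\mathcal A(R)\|\le\rho$ and $\|\mathcal A(h_1x_1^{\mathsf H})\|\le\rho^2$, where $h_1=(I-uu^{\mathsf H})Rv$ and $x_1=(I-vv^{\mathsf H})R^{\mathsf H}u$.

**Lemma 1.** *Under Condition 1, every admissible $\widehat Z$ satisfies $\|\widehat Z-Z^\star\|_*\le C\lambda$. If $s\ge4\lambda$, then also*
$$\|\widehat Z-Z_{\rm lin}\|_{\rm F}\le C\rho\big(\epsilon+\sqrt{\lambda/s}\big)^{1/2}.$$

The next three lemmas hold under Assumption 1 and (2.1).

**Lemma 2.** *There is a set $\mathcal E_0$ of values of $\omega$, of probability $1-O(m^{-10})$, on which every arc $J$ satisfies*
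$$\|\Sigma-I\|\le C\sqrt\delta,\qquad\|\gamma\|_{\rm loc}\le C,\qquad\|G_J\|\le C\sqrt K,\qquad\|\Phi_J\|\le C\sqrt\delta.$$

**Lemma 3.** *W.h.p., $\ \|\theta_\xi\|+[\theta_\xi]\le C\sigma\sqrt K$ and $\|\theta_0-\theta_u\|+[\theta_0]\le C\sqrt\delta$.*

**Lemma 4.** *W.h.p., $\ \|\mathcal P_{T^\perp}\mathcal A^*(\xi)\|\le C\sigma\sqrt K$, and $\|\mathcal P_{T^\perp}\mathcal A^*(\Phi\theta)\|\le C[\theta]$ for all $\theta$ simultaneously.*

### A.3 Proof of Theorems 1 and 2

Work on the events of Lemmas 2–4, which do not depend on $\lambda$. For a large absolute constant $C_1$, set
$$\rho=C_1(\sigma\sqrt K+\lambda\sqrt\delta),\qquad w=\Phi\theta_0,\qquad\theta=(p,q)=\theta_\xi-\lambda(\theta_0-\theta_u),\qquad R=\iota(\theta).$$
If $C_0$ is large, then $\rho\le\lambda/2$. We verify Condition 1.

(a) This is the first bound of Lemma 2.

(b) We have $\Phi^{\mathsf H}w=\theta_u$, which means $\mathcal P_T\mathcal A^*(w)=uv^{\mathsf H}$. Also $\|w\|^2=\theta_u^{\mathsf H}\Sigma^{-1}\theta_u\le2$. Lemmas 3 and 4 give $\|\mathcal P_{T^\perp}\mathcal A^*(w)\|\le C\sqrt\delta\le1$.

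(c) The residual is $r=y-\mathcal A(Z_{\rm lin})=\xi-\Phi\theta_\xi+\lambda\Phi\theta_0$. Hence $\Phi^{\mathsf H}r=\lambda\theta_u$, and
$$\|\mathcal P_{T^\perp}\mathcal A^*(r)\|\le C\big(\sigma\sqrt K+[\theta_\xi]+\lambda[\theta_0]\big)\le\rho.$$

(d) Lemma 3 gives $\|\theta\|+[\theta]\le C\rho/C_1$. Together with Lemma 4, this yields the first two bounds. Moreover $\mathcal A(h_1x_1^{\mathsf H})=D_{Gq}Bh_1$ and $\|h_1\|\le\|\theta\|$. By Lemma 6, this vector has norm at most $2[\theta]\|\theta\|\le\rho^2$.

Theorem 1 now follows from Lemma 1.

Next let $s\ge4\lambda$. Lemma 1 gives $\|\widehat Z-(s-\lambda)uv^{\mathsf H}\|_{\rm F}\le C\rho$, which is less than $s-\lambda$ when $C_0$ is large. So $\widehat Z\ne0$ and $\big\|\widehat Z/\|\widehat Z\|_{\rm F}-uv^{\mathsf H}\big\|_{\rm F}\le C\rho/s$. From the identity
$$\widehat Z_{\rm d}-Z_{\rm or}=(\widehat Z-Z_{\rm lin})+\lambda\,\iota(\theta_u-\theta_0)+\lambda\Big(\frac{\widehat Z}{\|\widehat Z\|_{\rm F}}-uv^{\mathsf H}\Big)$$
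we obtain
$$\|\widehat Z_{\rm d}-Z_{\rm or}\|_{\rm F}\le C\rho\big(\rho/\lambda+\sqrt{\lambda/s}\big)^{1/2}+C\lambda\sqrt\delta.$$
Either $\rho\le2C_1\lambda\sqrt\delta$ or $\rho\le2C_1\sigma\sqrt K$, and (2.2) follows in both cases.

For Gaussian noise and given $\omega\in\mathcal E_0$, the vector $\theta_\xi$ has the law of $\sigma\Sigma^{-1/2}z$ with $z\sim\mathcal{CN}(0,I_{2K-1})$. By (F1), $\big|\|z\|-\sqrt{2K}\big|\le C\sqrt{\log m}$ w.h.p. Since $\|\Sigma^{-1/2}-I\|\le C\sqrt\delta$, this proves (2.3). ∎

## B Analysis: curvature of the nuclear norm

Every matrix decomposes as
$$Z=t\,uv^{\mathsf H}+S+M,\qquad t=\operatorname{Re}(u^{\mathsf H}Zv),\quad S\in T,\quad M=\mathcal P_{T^\perp}(Z).\tag{B.1}$$
The three terms are orthogonal for $\operatorname{Re}\langle\cdot,\cdot\rangle$. Put $d(Z)=\|Z\|_*-t$.

**Lemma 5.** *For every $Z$, we have $\|M\|_*\le d(Z)$ and $\|S\|_{\rm F}^2\le2d(Z)\|Z\|_*$.*

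*Proof.* Take a singular value decomposition $Z=\sum_is_iu_iv_i^{\mathsf H}$. Write $u_i=c_iu+u_i'$ and $v_i=c_i'v+v_i'$ with $u_i'\perp u$ and $v_i'\perp v$. Then
$$2d(Z)=\sum_is_in_i,\qquad n_i:=2-2\operatorname{Re}(c_i\overline{c_i'})=|c_i-c_i'|^2+\|u_i'\|^2+\|v_i'\|^2.$$
Since $M=\sum_is_iu_i'v_i'^{\mathsf H}$ and $\|u_i'\|\|v_i'\|\le n_i/2$, the first bound follows.

Next, $S=\sum_is_iS^{(i)}$, where
$$S^{(i)}=\mathrm i\operatorname{Im}(c_i\overline{c_i'})\,uv^{\mathsf H}+\overline{c_i'}\,u_i'v^{\mathsf H}+c_i\,uv_i'^{\mathsf H}.$$
Because $\operatorname{Im}(c_i\overline{c_i'})=\operatorname{Im}((c_i-c_i')\overline{c_i'})$, we have $\|S^{(i)}\|_{\rm F}^2\le n_i$. The Cauchy–Schwarz inequality gives $\|S\|_{\rm F}^2\le(\sum_is_i)(\sum_is_in_i)$. ∎

### B.1 Proof of Lemma 1

Let $t,S,M$ be the parts of $\widehat Z$ in (B.1), and put $d=d(\widehat Z)$ and $\Delta=\widehat Z-Z_{\rm lin}$. Let $t_1,S_1,0$ be the parts of $Z_{\rm lin}$. Then
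$$R=(t_1-s+\lambda)uv^{\mathsf H}+S_1,\qquad|t_1-s+\lambda|\le\rho,\qquad\|S_1\|_{\rm F}\le\rho.$$

**Step 1: recentering the objective.** Expand the square in $g$ around $Z_{\rm lin}$ and use (c). Up to an additive constant, $g(Z)$ equals
$$\tilde g(Z)=\|\mathcal A(Z-Z_{\rm lin})\|^2+2\lambda\big(d(Z)-\operatorname{Re}\langle W,Z\rangle\big).$$
Lemma 5 gives $|\langle W,Z\rangle|\le\epsilon\,d(Z)$.

Suppose that $\tilde g(Z')\le\Gamma$ for some $Z'$ of rank at most one. Then $\tilde g(\widehat Z)\le\Gamma$ by admissibility, and therefore
$$\|\mathcal A(\Delta)\|\le\sqrt\Gamma,\qquad\|M\|_*\le d\le\frac\Gamma{2\lambda(1-\epsilon)},\qquad|t-t_1|\le2\sqrt\Gamma+d.\tag{B.2}$$
The last bound follows from (b), because
$$\operatorname{Re}\langle w,\mathcal A(\Delta)\rangle=t-t_1+\operatorname{Re}\langle\mathcal P_{T^\perp}\mathcal A^*(w),M\rangle.$$

**Step 2: weak signals.** Let $s<4\lambda$ and take $Z'=Z^\star$. We have $d(Z^\star)=0$ and $\|Z^\star-Z_{\rm lin}\|_{\rm F}\le3\lambda/2$. By (a), we may take $\Gamma=4\lambda^2$. Then (B.2) gives $\|\widehat Z\|_*=t+d\le C\lambda$, and so $\|\widehat Z-Z^\star\|_*\le C\lambda$.

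**Step 3: strong signals.** Let $s\ge4\lambda$, so that $s/2\le t_1\le s$, and put $\tau=\sqrt{\lambda/s}$. Write $Z_{\rm lin}=\alpha uv^{\mathsf H}+h_1v^{\mathsf H}+ux_1^{\mathsf H}$, where $\operatorname{Re}\alpha=t_1$. Take the rank-one matrix
$$Z'=\alpha^{-1}(\alpha u+h_1)(\bar\alpha v+x_1)^{\mathsf H}=Z_{\rm lin}+\alpha^{-1}h_1x_1^{\mathsf H}.$$
The arithmetic–geometric mean inequality and the bound $|\alpha|\le t_1+(\operatorname{Im}\alpha)^2/(2t_1)$ give
$$\|Z'\|_*\le|\alpha|+\frac{\|h_1\|^2+\|x_1\|^2}{2|\alpha|}\le t_1+\frac{\|S_1\|_{\rm F}^2}{2t_1}.$$
By (d), we may therefore take
$$\Gamma=\frac{\rho^4}{t_1^2}+(1+\epsilon)\frac{\lambda\|S_1\|_{\rm F}^2}{t_1}\le C\tau^2\rho^2.$$
Now (B.2) yields
$$\|\mathcal A(\Delta)\|+\|M\|_*+d+|t-t_1|\le C\tau\rho.\tag{B.3}$$
In particular $\|\widehat Z\|_*=t+d\le t_1+C\tau\rho$. Lemma 5 and (B.2) give
$$\|S\|_{\rm F}^2\le\frac{\Gamma\,(t_1+C\tau\rho)}{\lambda(1-\epsilon)}\le\|S_1\|_{\rm F}^2+C(\epsilon+\tau)\rho^2.\tag{B.4}$$
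The signal strength cancels here, because $\Gamma$ carries a factor $1/t_1$.

It follows that $\|\mathcal P_T\Delta\|_{\rm F}\le C\rho$. Matrices in $T$ have rank at most two, so
$$\|\widehat Z-Z^\star\|_*\le\sqrt2\big(\|\mathcal P_T\Delta\|_{\rm F}+\lambda+\rho\big)+\|M\|_*\le C\lambda.$$

**Step 4: linearization.** Still assuming $s\ge4\lambda$, write
$$\langle R,\mathcal P_T\Delta\rangle=\langle\mathcal A(R),\mathcal A(\Delta)\rangle-\langle(\mathcal P_T\mathcal A^*\mathcal A-\mathcal P_T)R,\mathcal P_T\Delta\rangle-\langle\mathcal P_{T^\perp}\mathcal A^*\mathcal A(R),M\rangle.$$
By (a), (d) and (B.3), this has modulus at most $C(\epsilon+\tau)\rho^2$. Its real part equals
$$(t_1-s+\lambda)(t-t_1)+\operatorname{Re}\langle S_1,S-S_1\rangle.$$
Hence $|\operatorname{Re}\langle S_1,S-S_1\rangle|\le C(\epsilon+\tau)\rho^2$. With (B.4),
$$\|S-S_1\|_{\rm F}^2=\|S\|_{\rm F}^2-\|S_1\|_{\rm F}^2-2\operatorname{Re}\langle S_1,S-S_1\rangle\le C(\epsilon+\tau)\rho^2.$$
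The other two parts of $\Delta$ are bounded in (B.3). ∎

## C Analysis: the certificate under the Fourier design

### C.1 Proof of Lemma 2

We bound the blocks of $\Sigma-I$ separately.

The upper left block is $\sum_jX_j$ with $X_j=(|\gamma_j|^2-1)b_jb_j^{\mathsf H}$. For $k\ge2$ we have $\mathbb E\big||\gamma_j|^2-1\big|^k\le k!$, so $\mathbb E(\pm X_j)^k\preceq k!\,\kappa^{k-1}b_jb_j^{\mathsf H}$. Apply (F4) with $a=\kappa$ and $Q_j=2\kappa b_jb_j^{\mathsf H}$. The block has norm at most $C\sqrt{\kappa\log m}$ w.h.p., and then $\|D_\gamma B\|\le2$.

At a fixed unit vector $q$, the lower right block has quadratic form $\sum_j|\beta_j|^2(|G_jq|^2-1)$. The weights sum to one and are at most $\mu^2/m$. By the scalar case of (F4), the form exceeds $t\le1$ in modulus with probability at most $2e^{-ct^2m/\mu^2}$. A $1/4$-net of the sphere with at most $9^{2K}$ points shows that the block has norm at most $C\mu\sqrt\kappa$ w.h.p.

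For the off-diagonal block, condition on a $\gamma$ with $\|D_\gamma B\|\le2$. For unit vectors $p,q$, the variable $(D_\gamma Bp)^{\mathsf H}D_\beta Gq$ is Gaussian with variance at most $4\mu^2/m$. By (F3), this block also has norm at most $C\mu\sqrt\kappa$ w.h.p.

The bounds on $\|\gamma\|_{\rm loc}$ and $\|G_J\|$ follow from (F2), (F3) and a union bound over the $m$ arcs. Finally,
$$\|\Phi_J\|\le\sqrt\kappa\,\|\gamma_J\|+\frac\mu{\sqrt m}\|G_J\|\le C\sqrt\delta.\qquad∎$$

### C.2 Proof of Lemma 3

For $J$ an arc or a single index, let $\Sigma^{(J)}=\Sigma-\Phi_J^{\mathsf H}\Phi_J$. On $\mathcal E_0$ we have $\frac12I\preceq\Sigma^{(J)}\preceq\Sigma\preceq2I$ and $\|\theta_0-\theta_u\|\le C\sqrt\delta$. Moreover, every $\theta=(p,q)$ satisfies
$$\|\Phi\theta\|_{\rm loc}\le C\|Bp\|_\infty+\frac\mu{\sqrt m}\|Gq\|_{\rm loc}.\tag{C.1}$$

**Step 1: leaving out an arc.** Let $(\eta,\vartheta)$ be either $(\xi,0)$ or $(0,\theta_u)$, and let $\theta=(p,q)=\Sigma^{-1}(\Phi^{\mathsf H}\eta+\vartheta)$. Define
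$$\theta^{(J)}=(p^{(J)},q^{(J)})=(\Sigma^{(J)})^{-1}(\Phi_{J^c}^{\mathsf H}\eta_{J^c}+\vartheta)$$
if $\Sigma^{(J)}\succeq\frac12I$, and $\theta^{(J)}=0$ otherwise. This vector is independent of $(\gamma_J,G_J)$. On $\mathcal E_0$, subtracting the two linear systems gives
$$\theta-\theta^{(J)}=(\Sigma^{(J)})^{-1}\Phi_J^{\mathsf H}(\eta-\Phi\theta)_J.\tag{C.2}$$

By independence and (F2), w.h.p. $\|G_Jq^{(J)}\|\le C\sqrt\ell\,\|q^{(J)}\|$ for all arcs. Using $\ell\le K$, Lemma 2 and (C.2), we get
$$\|G_Jq\|\le C\sqrt\ell\,\|q\|+C\sqrt K\,\|\theta-\theta^{(J)}\|\le C\sqrt\ell\big(\|q\|+\sqrt{\delta K}\,\|\eta-\Phi\theta\|_{\rm loc}\big).$$
Divide by $\sqrt\ell$, maximize over $J$, and insert (C.1). The coefficient of $\|Gq\|_{\rm loc}$ on the right is at most $C\delta\le1/2$. Hence, w.h.p.,
$$\|Gq\|_{\rm loc}\le C\|q\|+C\sqrt{\delta K}\big(\|\eta\|_{\rm loc}+\|Bp\|_\infty\big).\tag{C.3}$$

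**Step 2: the noise term.** Condition on $\omega\in\mathcal E_0$, so that $\|\Sigma^{-1}\Phi^{\mathsf H}\|\le\sqrt2$. By (F2) and union bounds, w.h.p.,
$$\|\theta_\xi\|\le C\sigma\sqrt K,\qquad\|Bp_\xi\|_\infty\le C\sigma\sqrt{\kappa\log m},\qquad\|\xi\|_{\rm loc}\le C\sigma.\tag{C.4}$$
Together with (C.3), this proves the claim about $\theta_\xi$.

**Step 3: fluctuations of $Bp_0$.** Let $w=\Phi\theta_0$. Set $\varphi=Bp_0$ on $\mathcal E_0$ and $\varphi=0$ elsewhere. Put $Y=\|\varphi\|_\infty+\mu/\sqrt m$, and let $L$ be a median of $Y$. We will bound both the fluctuations and the mean of $\varphi$ in terms of $L$, and then solve for $L$.

Step 1 with $\eta=0$, together with (C.1), gives a high-probability set $\mathcal E_1\subset\mathcal E_0$ of values of $\omega$ on which
$$\|Gq_0\|_{\rm loc}\le C\sqrt\delta\big(1+\sqrt K\|\varphi\|_\infty\big),\qquad\|w\|_{\rm loc}\le CY.\tag{C.5}$$
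The set $\mathcal S=\mathcal E_1\cap\{Y\le L\}$ has probability at least $1/3$.

Take $\omega\in\mathcal E_0$ and $\omega'\in\mathcal S$, and mark quantities evaluated at $\omega'$ by a prime. Put $(\dot\gamma,\dot G)=\omega'-\omega$ and $\dot\Phi=\Phi'-\Phi$. Let $\|\omega-\omega'\|$ be the Euclidean norm over all entries. Then
$$\theta_0-\theta_0'=\Sigma^{-1}(\Sigma'-\Sigma)\theta_0'=\Sigma^{-1}\big(\dot\Phi^{\mathsf H}w'+\Phi^{\mathsf H}\dot\Phi\theta_0'\big).$$
We have $\|q_0'\|\le2$ and $\|w'\|\le2$. By Lemma 6 and (C.5),
$$\|\dot\Phi\theta_0'\|\le\|\varphi'\|_\infty\|\dot\gamma\|+\frac{2\mu}{\sqrt m}\|\dot G\|\le CL\|\omega-\omega'\|,$$
$$\|\dot\Phi^{\mathsf H}w'\|\le\|B^{\mathsf H}D_{w'}\|\,\|\dot\gamma\|+\frac{2\mu}{\sqrt m}\|\dot G\|\le CL\|\omega-\omega'\|.$$
Therefore, for every $j$,
$$|\varphi_j(\omega)-\varphi_j(\omega')|\le C\sqrt\kappa\,L\,\|\omega-\omega'\|\qquad(\omega\in\mathcal E_0,\ \omega'\in\mathcal S).\tag{C.6}$$
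Note that only one of the two points has to lie in $\mathcal S$.

In particular, $\varphi_j$ is Lipschitz on $\mathcal S$. A real Lipschitz function on a subset extends to the whole space with the same constant (McShane's theorem). Extending real and imaginary parts gives a $C\sqrt\kappa L$-Lipschitz function $\tilde\varphi_j$ that equals $\varphi_j$ on $\mathcal S$. By (C.6),
$$|\varphi_j(\omega)-\tilde\varphi_j(\omega)|\le C\sqrt\kappa\,L\operatorname{dist}(\omega,\mathcal S)\qquad(\omega\in\mathcal E_0).$$

By (F1), w.h.p. $\operatorname{dist}(\omega,\mathcal S)\le C\sqrt{\log m}$ and $\max_j|\tilde\varphi_j-\mathbb E\tilde\varphi_j|\le CL\sqrt{\kappa\log m}$. Since $\kappa\log m\le\delta$, there is a high-probability set $\mathcal E_2\subset\mathcal E_1$ such that
$$\|\varphi(\omega)-\varphi(\omega')\|_\infty\le C\sqrt\delta\,L\qquad(\omega,\omega'\in\mathcal E_2).\tag{C.7}$$
The set $\mathcal E_2$ meets $\{Y\le L\}$, so $\|\varphi\|_\infty\le2L$ throughout $\mathcal E_2$.

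**Step 4: the mean of $Bp_0$.** Let $\Pi=BB^{\mathsf H}$. On $\mathcal E_0$, the first block of the equation $\Phi^{\mathsf H}w=\theta_u$ reads $B^{\mathsf H}D_{\bar\gamma}w=u$. Since $\Pi\varphi=\varphi$, it follows that
$$\varphi=\beta-\Pi\zeta,\qquad\zeta_j=\bar\gamma_jw_j-\varphi_j=\Psi_j\theta_0,\qquad\Psi_j=\big[(|\gamma_j|^2-1)b_j^{\mathsf H},\ \bar\gamma_j\beta_jG_j\big].\tag{C.8}$$
Put $\chi_j=\kappa+K|\beta_j|^2\le1$. Then $\mathbb E\Psi_j=0$ and $\mathbb E\|\Psi_j\|^4+\mathbb E\|\Phi_j\|^4\le C\chi_j^2$.

Let $\theta^{(j)}$ be the vector of Step 1 for $J=\{j\}$ and $(\eta,\vartheta)=(0,\theta_u)$. It has norm at most $2$ and is independent of $\Psi_j$, so $\mathbb E[\Psi_j\theta^{(j)}]=0$. By Cauchy–Schwarz,
$$\big|\mathbb E[\Psi_j\theta^{(j)}1_{\mathcal E_2}]\big|=\big|\mathbb E[\Psi_j\theta^{(j)}1_{\mathcal E_2^c}]\big|\le Cm^{-5}\le C\chi_jL,$$
where we used $\chi_jL\ge m^{-3/2}$.

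On $\mathcal E_2$, (C.2) gives $\|\theta_0-\theta^{(j)}\|\le2\|\Phi_j\||w_j|$. Consider the identity
$$w_j=\gamma_j\varphi_j+\beta_jG_jq^{(j)}+\beta_jG_j(q_0-q^{(j)}).$$
Its last term has modulus at most $2\|\Phi_j\|^2|w_j|\le|w_j|/2$. Since $|\beta_j|\le L$, we obtain
$$|w_j|1_{\mathcal E_2}\le4L|\gamma_j|+2L|G_jq^{(j)}|.$$
By independence, the right side has second moment at most $CL^2$. Hölder's inequality with exponents $4,4,2$ now gives
$$\mathbb E\big[|\Psi_j(\theta_0-\theta^{(j)})|1_{\mathcal E_2}\big]\le2\,\mathbb E\big[\|\Psi_j\|\|\Phi_j\||w_j|1_{\mathcal E_2}\big]\le C\chi_jL.$$
Thus $|\mathbb E[\zeta_j\mid\mathcal E_2]|\le C\chi_jL$.

By (E.1) and the definition of $\nu$, every $i$ satisfies $\sum_j|\Pi_{ij}|\chi_j\le\kappa(2+\log m+\nu)\le3\delta$. So (C.8) yields
$$\big\|\mathbb E[\varphi\mid\mathcal E_2]\big\|_\infty\le\frac\mu{\sqrt m}+C\delta L.\tag{C.9}$$

**Step 5: solving for $L$.** The set $\mathcal E_2$ also meets $\{Y\ge L\}$. At a point of the intersection, (C.7) and (C.9) give
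$$L\le Y\le\frac{2\mu}{\sqrt m}+C\sqrt\delta\,L.$$
Hence $L\le4\mu/\sqrt m$, and $\|\varphi\|_\infty\le8\mu/\sqrt m$ on $\mathcal E_2$. With (C.5), this gives $[\theta_0]\le C\sqrt\delta$. ∎

### C.3 Proof of Lemma 4

For every $z\in\mathbb C^m$,
$$\|\mathcal P_{T^\perp}\mathcal A^*(z)\|\le\|\mathcal A^*(z)V\|=\|B^{\mathsf H}D_z\overline G\|.$$

First condition on a $\xi$ with $\|\xi\|_{\rm loc}\le C\sigma$, which holds w.h.p. by (C.4). For unit vectors $\phi,\psi$, the variable $\phi^{\mathsf H}B^{\mathsf H}D_\xi\overline G\psi$ is Gaussian. Its variance is $\|D_\xi B\phi\|^2\le C\sigma^2$ by Lemma 6. The first claim follows from (F3).

For $\theta=(p,q)$ we have
$$B^{\mathsf H}D_{\Phi\theta}\overline G=B^{\mathsf H}D_\gamma D_{Bp}\overline G+(B^{\mathsf H}D_{Gq})(D_\beta\overline G).$$
On $\mathcal E_0$, $\|D_\beta\overline G\|=\|D_\beta G\|\le2$. By Lemma 6, the second term has norm at most $4\|Gq\|_{\rm loc}$.

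For the first term, condition on a $\gamma$ with $\|D_\gamma B\|\le2$. Consider the form
$$(\phi,p,\psi)\mapsto\phi^{\mathsf H}B^{\mathsf H}D_\gamma D_{Bp}\overline G\psi,$$
with the Euclidean norm on $\phi$ and $\psi$ and the norm $\|Bp\|_\infty$ on $p$. On the product of the unit balls, its values are Gaussian with variance at most $4$. By (F3), w.h.p. the first term has norm at most $C\sqrt K\|Bp\|_\infty$ for all $p$. ∎

## D Proof of Theorem 3

Keep $u,v,\iota,\Phi$ as in Appendix A. Let $t_0=(1-C\sqrt\delta)\sigma t$, and let $\pi_0$ be the infimum in the statement. Fix $N>0$ and $t'>t_0$. Draw $\theta=(p,q)\sim\mathcal{CN}(0,NI_{2K-1})$ independently of the design and the noise. For $n\ge1$, take as the truth
$$Z_n=(nu+p)\big(v^{\mathsf H}+n^{-1}q^\top V^{\mathsf H}\big)=n\,uv^{\mathsf H}+\iota(\theta)+n^{-1}pq^\top V^{\mathsf H}.$$
This matrix has rank one almost surely, and $\mathbb P\{Z_n\in\mathcal U\}\to1$ as $n\to\infty$.

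Set $y_n=y-n\mathcal A(uv^{\mathsf H})$ and $\tilde\theta_n=\iota^*(\widetilde Z-n\,uv^{\mathsf H})$. Then $\tilde\theta_n$ is an estimator based on $(\omega,y_n)$, and
$$\|\tilde\theta_n-\theta\|\le\|\widetilde Z-Z_n\|_{\rm F}+\|\theta\|^2/n.$$
Therefore $\pi_0\le\liminf_n\mathbb P\{\|\tilde\theta_n-\theta\|\le t'\}$.

Given $(\theta,\omega)$, the vector $y_n$ is Gaussian with covariance $\sigma^2I$, and its mean tends to $\Phi\theta$. By dominated convergence, the law of $(\theta,\omega,y_n)$ tends in total variation to that of $(\theta,\omega,\Phi\theta+\xi)$.

In this limiting model, the posterior of $\theta$ is Gaussian with covariance $(\sigma^{-2}\Sigma+N^{-1}I)^{-1}$. Anderson's inequality [2] states that, among all translates of a symmetric convex set, a Gaussian law gives the most mass to the one centered at its mean. This bounds the success probability of every estimator in the limiting model. With $z\sim\mathcal{CN}(0,I_{2K-1})$ independent of $\omega$, we conclude that
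$$\pi_0\le\mathbb P\big\{\|(\sigma^{-2}\Sigma+N^{-1}I)^{-1/2}z\|\le t'\big\}\le\mathbb P\big\{\|z\|\le t'(\sigma^{-2}\|\Sigma\|+N^{-1})^{1/2}\big\}.$$
Let $N\to\infty$ and $t'\downarrow t_0$. On $\mathcal E_0$ we have $t_0\|\Sigma\|^{1/2}/\sigma\le t$, and the theorem follows. ∎

## E Auxiliary lemmas

Facts (F1)–(F3) are standard; see [16]. Fact (F4) is [15, Theorem 6.2].

**(F1) Gaussian concentration.** If $F$ is a real $1$-Lipschitz function of a standard real or complex Gaussian vector, then $\mathbb P\{|F-\mathbb EF|>t\}\le2e^{-ct^2}$. In particular, the distance to a set of probability at least $1/3$ exceeds $C+t$ with probability at most $2e^{-ct^2}$.

**(F2) Sub-Gaussian vectors.** Let $z$ have independent centered entries with $\psi_2$-norm at most $a$, and let $Q$ be a fixed matrix of rank at most $n$. Then $\|Qz\|\le Ca\|Q\|(\sqrt n+t)$ with probability at least $1-2e^{-t^2}$.

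**(F3) Gaussian multilinear forms.** Consider a random form with at most three arguments, real-linear in each, on complex normed spaces of dimension at most $K$. Suppose that its value at each point of the product of the unit balls is a centered Gaussian of variance at most $a^2$. Then its modulus is at most $Ca\sqrt K$ on that whole product, with probability at least $1-e^{-12K}\ge1-m^{-12}$.

Indeed, each ball has a $1/6$-net in its own norm with at most $13^{2K}$ points. The supremum is at most twice the maximum over the nets, and a union bound applies.

**(F4) Matrix Bernstein.** Let $X_j$ be independent centered Hermitian $n\times n$ matrices with $\mathbb EX_j^k\preceq\frac{k!}2a^{k-2}Q_j$ for all $k\ge2$. Then
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_jX_j\Big)\ge t\Big\}\le n\exp\Big(-\frac{t^2/2}{\|\sum_jQ_j\|+at}\Big).$$

**Lemma 6.** *If $2\pi\ell\kappa\le1$, which follows from (2.1), then $\|B^{\mathsf H}D_z\|=\|D_zB\|\le2\|z\|_{\rm loc}$ for all $z\in\mathbb C^m$.*

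*Proof.* The two norms are equal because $\|D_zB\|$ depends only on the moduli $|z_j|$. Let $F=Bp$ and $F'_j=F_{j+1}-F_j$. Taking differences multiplies $p_k$ by $e^{-2\pi\mathrm ik/m}-1$, so $\|F'\|\le2\pi\kappa\|p\|$.

For the arc $J_k$ starting at $k$, we have
$$U_k:=\max_{j\in J_k}|F_j|\le|F_k|+\sum_{j\in J_k}|F_j'|.$$
Hence $\|U\|\le\|F\|+\ell\|F'\|\le2\|p\|$. Every index lies in exactly $\ell$ arcs, so
$$\|D_zBp\|^2=\frac1\ell\sum_k\sum_{j\in J_k}|z_jF_j|^2\le\|z\|_{\rm loc}^2\|U\|^2\le4\|z\|_{\rm loc}^2\|p\|^2.\qquad∎$$

### E.1 Proof of Proposition 1

If $i$ and $j$ are at cyclic distance $k\ge1$, summing a geometric series gives
$$|b_i^{\mathsf H}b_j|\le\frac1{m\sin(\pi k/m)}\le\frac1{2k}.$$
Also $|b_i^{\mathsf H}b_j|\le\kappa\le1$ for all $i,j$. Hence
$$\sum_j|b_i^{\mathsf H}b_j|\le2+\log m,\tag{E.1}$$
which proves the first claim.

Each of $\mu^2$ and $\nu$ is a maximum of $m$ quantities of the form $K\|Q^{1/2}h^\star\|^2/\|h^\star\|^2$, where respectively
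$$Q=\kappa^{-1}b_ib_i^{\mathsf H}\qquad\text{or}\qquad Q=\kappa^{-1}\sum_j|b_i^{\mathsf H}b_j|\,b_jb_j^{\mathsf H}.$$
In both cases $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le2+\log m$. For Gaussian $h^\star$, (F1) shows that w.h.p. $\|Q^{1/2}h^\star\|^2\le C\log m$ for all these $Q$. Finally, the Chernoff bound gives $\mathbb P\{\|h^\star\|^2\le cK\}\le(ec)^{K/2}\le m^{-10}$ for a small absolute constant $c$. This proves the second claim. ∎
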